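\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\ex}{\mathrm{E}\,}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Rayleigh law for the supremum distance in supersmooth
deconvolution with a general kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In normal deconvolution the supremum distance between the kernel
estimator and its mean has a Rayleigh limit, provided the Fourier
transform of the kernel behaves like a power at the edge of its
support. We ask whether this law is due to the errors or to the
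kernel. Assuming only that the transform keeps its sign near the
edge, we show that the Rayleigh confidence band is always
asymptotically valid, give a necessary and sufficient condition for it
to be exact, and characterise the sets of bandwidths along which the
Rayleigh limit can fail. No kernel can produce a different limit law
if and only if the characteristic function $\phi_k$ of the errors
satisfies $\int_1^\infty t^{-3}\log|\phi_k(t)|\,dt=-\infty$. Normal
errors lie at this boundary.
\end{abstract}

\section{Introduction and results}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of
$X=Y+Z$, where $Y$ has an unknown density $f$, and the error $Z$ is
independent of $Y$ and has a known density $k$. Write $g=f*k$. We
denote Fourier transforms by $\phi$, and put
$\phi_{emp}(t)=n^{-1}\sum_{j}e^{itX_j}$. Given a kernel $w$ and a
bandwidth $h$, \citet{ch} and \citet{sc} estimate $f$ by
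\[
f_{nh}(x)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itx}\,
\frac{\phi_w(ht)\phi_{emp}(t)}{\phi_k(t)}\,dt .
\]
Uniform confidence bands are based on the distribution of
\[
M_n=\sup_{0\le x\le1}|f_{nh}(x)-\ex f_{nh}(x)|.
\]

When $|\phi_k|$ decays polynomially, a standardised version of $M_n$
has a Gumbel limit, as it has in the absence of errors; see
\citet{bissantz} and \citet{br}. The kernel then affects only the
norming constants. For supersmooth errors with
$\phi_k(t)\sim C|t|^{\lambda_0}\exp(-|t|^\lambda/\mu)$ and $\lambda=2$,
\citet{vega} found a different limit: a Rayleigh variable $V$, with
$\pr(V>u)=e^{-u^2/2}$. Their theorem, like the pointwise theory of
\citet{veu} on which it rests, assumes that $\phi_w$ is supported on
$[-1,1]$ and that
\begin{equation}\label{edge}
\phi_w(1-y)\sim Ay^\alpha,\qquad y\downarrow0 .
\end{equation}
Later work on the supersmooth case includes the uniform risk bounds of
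\citet{ln} and the bootstrap bands of \citet{ks}, neither of which
requires a limit law. We know of no result that identifies the limit
law of $M_n$ in this case without \eqref{edge}.

Assumption \eqref{edge} excludes every kernel with an infinitely
differentiable Fourier transform, and in particular the smooth
flat-top kernels. It also concerns exactly the frequencies that carry
the stochastic error. This raises the question that we answer here: is
the Rayleigh law a property of the error distribution, or a consequence
of the choice of kernel?

We work under the following two conditions.

\begin{cnd}\label{condk}
The function $\phi_k$ has no real zeros, and
$\phi_k(t)=Ce^{-Q(t)}(1+o(1))$ as $t\to+\infty$. Here $C\ne0$ is a
complex constant, and $Q$ is a real function that for large $t$ is
twice continuously differentiable with $Q'(t)>0$, and satisfies
$tQ''(t)/Q'(t)\to\lambda-1$ for some $\lambda\in(1,\infty)$.
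\end{cnd}

The main example is $Q(t)=t^\lambda/\mu-\lambda_0\log t$. It covers
centred normal errors, symmetric stable errors of index greater than
one, and their convolutions with Laplace or gamma laws.

\begin{cnd}\label{condw}
The function $\phi_w$ is real, even, measurable and bounded, vanishes
outside $[-1,1]$, and has $\phi_w(0)=1$. It does not change sign on
some interval $[s_*,1]$ with $0<s_*<1$, and $\int_s^1|\phi_w|>0$ for
all $s<1$.
\end{cnd}

From now on a \emph{kernel} is a function $w$ satisfying Condition
\ref{condw}. Nothing is assumed about $f$. The bandwidths $h=h_n$ form
an arbitrary deterministic sequence tending to zero, and all statements
also apply along subsequences. Define
\[
B(h)=\frac1\pi\int_0^\infty\Big|\frac{\phi_w(ht)}{\phi_k(t)}\Big|\,dt,
\qquad a_n=\frac{\sqrt{2n}}{B(h)},\qquad
\nu_h(dt)=\frac1{\pi B(h)}\Big|\frac{\phi_w(ht)}{\phi_k(t)}\Big|\,dt .
\]
In this notation the theorem of \citet{vega} reads $a_nM_n\convd V$.
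The use of the integral $B(h)$ in place of its asymptotic equivalent was
suggested, on numerical grounds, in \citet{vegb}. The probability
measure $\nu_h$ on $(0,\infty)$ describes which frequencies the
estimator amplifies, and we measure its spread by
\[
\Delta(h)=\iint\min\{(t-t')^2,1\}\,\nu_h(dt)\,\nu_h(dt').
\]
Our first theorem shows that the Rayleigh law is the worst case over
all kernels, and says when it is attained.

\begin{theorem}\label{thm1}
Assume Conditions \ref{condk} and \ref{condw}.
\begin{enumerate}
\item[(i)] For every $u>\sqrt3$,
\[
\limsup_{n\to\infty}\ \sup_f\
\pr\Big(a_n\sup_{x\in\mathbb R}|f_{nh}(x)-\ex f_{nh}(x)|>u\Big)
\le e^{-u^2/2}.
\]
\item[(ii)] For each fixed $f$ the following are equivalent:
\begin{enumerate}
\item[(a)] $a_nM_n\convd V$;
\item[(b)] $\pr(a_nM_n>u)\to e^{-u^2/2}$ for some $u>\sqrt3$;
\item[(c)] $\Delta(h_n)\to0$.
\end{enumerate}
\end{enumerate}
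\end{theorem}

Hence for $p<e^{-3/2}\approx0.22$ the band
$f_{nh}\pm B(h)\sqrt{n^{-1}\log(1/p)}$ covers $\ex f_{nh}$ on the whole
line with asymptotic probability at least $1-p$, for every kernel and
uniformly in $f$. As usual, a band for $f$ itself also requires control
of the bias.

The main problem is to decide when (c) holds. For large integers $j$
define $T_j$ by $Q'(T_j)=j$, and let $I_j=[T_j,T_{j+1})$. We call a set
$\cE\subset(0,\infty)$ \emph{thin} if
\begin{equation}\label{thin}
\sum_{j:\ I_j\cap\cE\neq\emptyset}\frac1{T_j}<\infty .
\end{equation}
For standard normal errors $T_j=j$. To describe the other limits that
occur, let $\sigma\ge0$, and let $W^{(1)},W^{(2)}$ be independent
centred continuous Gaussian processes with covariance function
\begin{equation}\label{cov}
\gamma_\sigma(x,y)=\int e^{-\sigma^2(z-x)^2/2}\,
e^{-\sigma^2(z-y)^2/2}\,g(z)\,dz .
\end{equation}
Put $W=W^{(1)}+iW^{(2)}$ and $L_\sigma=\sup_{0\le x\le1}|W(x)|$. Then
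$L_0$ is distributed as $V$. A law is of \emph{Rayleigh type} if it is
the law of $a+bV$ for some $a\in\mathbb R$ and $b>0$.

\begin{theorem}\label{thm2}
Assume Condition \ref{condk}.
\begin{enumerate}
\item[(i)] For every kernel there is a thin set $\cE$ such that
$a_nM_n\convd V$ for all $f$ whenever $1/h_n\notin\cE$ for all $n$.
\item[(ii)] For every thin set $\cE$ and every $\sigma>0$ there is a
kernel such that $a_nM_n\convd L_\sigma$ for all $f$ whenever
$1/h_n\in\cE$ for all $n$. One can take $\phi_w$ infinitely
differentiable on $\mathbb R$, equal to one near the origin and
nonincreasing on $[0,\infty)$. The law of $L_\sigma$ depends on $f$
and is never of Rayleigh type.
\end{enumerate}
\end{theorem}

The thin sets are therefore exactly the possible exceptional sets. With
standard normal errors, for instance, the exceptional set of any kernel
has finite logarithmic measure. Every kernel obeys the Rayleigh law
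along some sequence of reciprocals of primes, whereas there is a smooth
kernel that violates it along every sequence of reciprocals of squares.
For the slowly decreasing bandwidths used in supersmooth deconvolution
we obtain an integral test.

\begin{corollary}\label{cor}
Assume Condition \ref{condk}, fix $f$, and suppose that
$Q'(1/h_{n+1})-Q'(1/h_n)=O(1)$, as is the case when $h_n$ is a multiple
of a negative power of $\log n$. Then
\begin{equation}\label{test}
\int_1^\infty\frac{\log|\phi_k(t)|}{t^3}\,dt=-\infty
\end{equation}
holds if and only if, for every kernel and all constants $b_n>0$ and
$c_n$, any nondegenerate limit in distribution of $b_nM_n-c_n$ is of
Rayleigh type.
\end{corollary}

For $Q(t)=t^\lambda/\mu-\lambda_0\log t$, condition \eqref{test} means
$\lambda\ge2$. \citet{vega} noted that their proof needs $\lambda=2$,
and asked whether this could be relaxed. Under \eqref{edge} it can:
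Lemma 5 of \citet{veu} gives $\int(1/h-t)\,\nu_h(dt)=O(h^{\lambda-1})$,
which implies (c). Corollary \ref{cor} shows that the exponent two is
nevertheless a true boundary. It is the smallest one for which the
errors force the type of the limit.

Below this boundary, the failure can be seen with familiar kernels.

\begin{theorem}\label{thm3}
Assume Condition \ref{condk} with $Q(t)=t^\lambda/\mu-\lambda_0\log t$,
and Condition \ref{condw} with
$\phi_w(1-y)\sim A\exp(-by^{-\gamma})$ as $y\downarrow0$, where
$A,b,\gamma>0$. Let $\lambda_\gamma=2(\gamma+1)/(\gamma+2)$. If
$\lambda>\lambda_\gamma$, then $a_nM_n\convd V$. If
$\lambda=\lambda_\gamma$, then $a_nM_n\convd L_\sigma$ with
\[
\sigma^2=\frac{(b\gamma\mu/\lambda)^{2/\lambda}}{b\gamma(\gamma+1)} .
\]
If $\lambda<\lambda_\gamma$, then $\Delta(h)\to1$, so that
$a_nM_n\convd V$ fails for every bandwidth sequence.
\end{theorem}

For the standard bump function $\phi_w(s)=\exp(-s^2/(1-s^2))$ the
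critical exponent is $4/3$. As $\gamma$ varies, $\lambda_\gamma$ takes
every value in $(1,2)$. We do not determine the limit of $M_n$ under
other normalisations when $\lambda<\lambda_\gamma$.

Compactness of the support of $\phi_w$ cannot be dropped from Theorem
\ref{thm2}(i). For standard normal errors and $\phi_w(s)=\exp(-s^4)$,
the density of $\nu_h$ is proportional to
$\exp\{-(t-t_h)^2(t+t_h)^2/(4t_h^2)\}$ with $t_h=1/(2h^2)$. The proof
of Lemma \ref{limit} below then gives $a_nM_n\convd L_{1/\sqrt2}$ for
every bandwidth sequence.

Theorem \ref{thm2}(i) is an analogue of the Wiman--Valiron theorem, by
which an entire function resembles a monomial near its points of
maximum modulus, outside a set of radii of finite logarithmic measure;
see \citet{hayman}. The idea of controlling the spread of a tilted
distribution by the growth of its mean comes from the approach of
\citet{rosenbloom} to that theory. The normal approximations of tilted
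densities behind Theorems \ref{thm2}(ii) and \ref{thm3} are of the kind
studied by \citet{bkr}. Theorem \ref{thm1} uses an inequality of
\citet{rs}, which sharpens one of \citet{bock}. A related inequality was
used by \citet{srb} to obtain conservative critical values for a
quadratic functional of empirical characteristic functions.

\section{Proof of Theorem \ref{thm1}}

We first fix notation for all the proofs. The letters $c$ and $K$ denote
positive constants that may change from line to line. By Condition
\ref{condk}, $Q'$ and $Q''$ are regularly varying with indices
$\lambda-1$ and $\lambda-2$, and
$Q''(t)\sim\lambda(\lambda-1)Q(t)/t^2$. The sequence $T_j$ is regularly
varying with index $1/(\lambda-1)$. These facts, and the uniform
convergence theorem that we use without further comment, can be found
in Section 1.5 of \citet{bgt}. After changing $Q$ on a bounded interval,
we may assume that $Q\in C^2[0,\infty)$, $Q'(0)=0$ and $Q''>0$. This
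does not affect \eqref{thin}.

Write $T=1/h$. Let $P_T$ be the probability measure on $[0,1]$ with
density proportional to $|\phi_w(s)|e^{Q(sT)}$, let $S$ have law $P_T$,
and let $\tilde\nu_h$ be the law of $TS$.

\begin{lemma}\label{tilt}
For each $a\in(0,1)$ we have $P_T[0,a]\le K\exp(-cTQ'(T))$ for large
$T$. The density $d\nu_h/d\tilde\nu_h$ is bounded uniformly in $h$, and
$\nu_h-\tilde\nu_h\to0$ in total variation. If the ratio of the Fourier
transforms of two kernels has a finite nonzero limit as $s\uparrow1$,
then their measures $P_T$ differ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
For $a<a'<1$,
\[
P_T[0,a]\le\frac{\sup|\phi_w|}{\int_{a'}^1|\phi_w|}\,
e^{Q(aT)-Q(a'T)},
\]
and $Q(a'T)-Q(aT)\ge(a'-a)TQ'(aT)\ge cTQ'(T)$. This is the first
assertion. The density $d\nu_h/d\tilde\nu_h$ is proportional to
$e^{-Q}/|\phi_k|$, which is bounded away from zero and infinity on
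$[0,\infty)$ and converges at infinity. Since $TS\to\infty$ in
probability, the second assertion follows. For the third, both measures
put mass $1-o(1)$ on $[a,1)$, and on this interval the ratio of their
densities is as nearly constant as we please if $a$ is close to one.
\end{proof}

Let $\xi_n=\sqrt n(\phi_{emp}-\phi_g)$, and let $\theta_h(t)$ be
$\phi_w(ht)/\phi_k(t)$ divided by its modulus. By Hermitian symmetry,
\begin{equation}\label{rep}
a_n\big(f_{nh}(x)-\ex f_{nh}(x)\big)
=\sqrt2\,\re\int e^{-itx}\xi_n(t)\theta_h(t)\,\nu_h(dt).
\end{equation}
The next lemma finds the limit of the supremum of \eqref{rep} when
$\nu_h$ converges after a shift. The one after it provides an upper
bound that needs no such convergence.

\begin{lemma}\label{limit}
Suppose that for some numbers $t_h$ the measures
$\mu_h=\nu_h(t_h+\cdot)$ converge weakly, along $h=h_n$, to
$\nu=N(0,\sigma^2)$ with $\sigma\ge0$. Then $a_nM_n\convd L_\sigma$.
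\end{lemma}

\begin{proof}
By Lemma \ref{tilt}, $\nu_h[0,s_*/h]\to0$. Thus $t_h\to\infty$, and
$\int|\theta_h-\theta|\,d\nu_h\to0$ with $\theta=\pm|C|/C$, the sign
being that of $\phi_w$ on $[s_*,1]$. As $\ex|\xi_n(t)|\le1$, we obtain
from \eqref{rep} that
\begin{equation}\label{env}
a_nM_n=\sup_{0\le x\le1}\big|\re\big(\theta e^{-it_hx}W_n(x)\big)\big|
+o_P(1),
\end{equation}
where
\[
W_n(x)=\sqrt2\int e^{-iux}\eta_n(u)\,\mu_h(du),\qquad
\eta_n(u)=\xi_n(t_h+u).
\]

The Riemann--Lebesgue lemma gives
$\ex\eta_n(u)\overline{\eta_n(u')}\to\phi_g(u-u')$ and
$\ex\eta_n(u)\eta_n(u')\to0$. By the central limit theorem for bounded
triangular arrays, the finite dimensional distributions of $\eta_n$
converge to those of a centred complex Gaussian process $\eta$ with
these second moments. Take a measurable version of $\eta$, and set
$W(x)=\sqrt2\int e^{-iux}\eta(u)\,\nu(du)$. This process is continuous,
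with $\ex W(x)W(y)=0$ and
$\ex W(x)\overline{W(y)}=2\gamma_\sigma(x,y)$. It is therefore the
process that defines $L_\sigma$.

Given $\epsilon>0$, choose finitely many disjoint intervals $A_m$, each
of length at most $\epsilon$ and with $\nu$-null boundary, such that
$\nu(\bigcup A_m)>1-\epsilon$. Pick $u_m\in A_m$ and put
\[
W_n^\epsilon(x)=\sqrt2\sum_m\mu_h(A_m)e^{-iu_mx}\eta_n(u_m).
\]
Define $W^\epsilon$ in the same way from $\nu$ and $\eta$. Then
$W_n^\epsilon\convd W^\epsilon$ in $C([0,1],\mathbb C)$. Moreover
$\ex|\eta_n(u)-\eta_n(u')|^2\le2-2\re\phi_g(u-u')$, so for large $n$
\[
\ex\sup_{0\le x\le1}|W_n(x)-W_n^\epsilon(x)|
\le\sqrt2\Big(2\epsilon+\sup_{|v|\le\epsilon}
\big(2-2\re\phi_g(v)\big)^{1/2}\Big).
\]
The same bound holds for $W-W^\epsilon$, and it tends to zero with
$\epsilon$. Hence $W_n\convd W$, by Theorem 4.2 of \citet{billingsley}.

Let $x_n$ maximise $|W_n|$ on $[0,1]$. For large $n$ there is a point
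$x\in[0,1]$ within $2\pi/t_h$ of $x_n$ at which
$\theta e^{-it_hx}W_n(x_n)$ is real. So the supremum in \eqref{env}
differs from $|W_n(x_n)|$ by at most the modulus of continuity of $W_n$
at $2\pi/t_h$. This is $o_P(1)$ by tightness, and the lemma follows.
\end{proof}

Let $R_n=\int|\xi_n|^2\,d\nu_h$, and let $\Gamma_1,\Gamma_2,\ldots$ be
independent standard exponential variables.

\begin{lemma}\label{quad}
There are numbers $p_i=p_i(h,f)\ge0$ with $\sum_ip_i\le1$ such that,
for fixed $0<\epsilon<x$,
\begin{align}
\sum_ip_i^2&=\iint|\phi_g(t-t')|^2\,\nu_h(dt)\,\nu_h(dt')+o(1),
\label{sq}\\
\pr(R_n>x)&\le\pr\Big(\sum_ip_i\Gamma_i>x-\epsilon\Big)+o(1).
\label{tail}
\end{align}
Both remainders are uniform in $f$.
\end{lemma}

\begin{proof}
We work in the complex space $L^2(\nu_h)$, which is also a real Hilbert
space under $\re\langle\cdot,\cdot\rangle$. Put
$U_j(t)=e^{itX_j}-\phi_g(t)$. Then $R_n=\|n^{-1/2}\sum_jU_j\|^2$,
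$\|U_j\|\le2$ and $\ex\|U_j\|^2\le1$. Let the $p_i$ be the eigenvalues
of the complex covariance operator
$\Lambda v=\ex[\langle v,U_1\rangle U_1]$. Their sum is $\ex\|U_1\|^2$,
and
\[
\sum_ip_i^2=\iint|\phi_g(t-t')-\phi_g(t)\phi_g(-t')|^2\,
\nu_h(dt)\,\nu_h(dt').
\]
This gives \eqref{sq}, because $|\phi_g|\le|\phi_k|$ and the mass of
$\nu_h$ escapes to $+\infty$.

Let $\Sigma$ be the real covariance operator of $U_1$, and let
$\mathbb G$ be a centred Gaussian element with covariance $\Sigma$.
Choose a smooth $\psi$ with
$1_{[x,\infty)}\le\psi\le1_{(x-\epsilon/2,\infty)}$. The map
$v\mapsto\psi(\|v\|^2)$ is constant outside a ball, so its third
derivative is bounded by a constant that depends only on $\psi$. Now
replace the $U_j$ one at a time by independent copies of $\mathbb G$,
as in Lindeberg's proof of the central limit theorem. The Taylor terms
of orders one and two have equal expectations, and
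$\ex\|\mathbb G\|^4\le3$, so each replacement costs $O(n^{-3/2})$.
Therefore
\begin{equation}\label{lind}
\pr(R_n>x)\le\pr(\|\mathbb G\|^2>x-\epsilon/2)+Kn^{-1/2}.
\end{equation}

As a real operator, $\Lambda/2$ is the covariance of $e^{i\Theta}U_1$,
where $\Theta$ is an independent uniform angle. It has the same trace
as $\Sigma$, and its eigenvalues are the numbers $p_i/2$, each taken
twice. For two independent centred random elements, the trace of the
product of their covariance operators is the mean square of their inner
product. With $\zeta=\langle U_1,U_2\rangle$, the Hilbert--Schmidt norm
thus satisfies
\begin{align*}
\|\Sigma-\Lambda/2\|_{HS}^2
&=\ex(\re\zeta)^2-\tfrac12\ex|\zeta|^2=\tfrac12\re\ex\zeta^2\\
&=\tfrac12\iint|\phi_g(t+t')-\phi_g(t)\phi_g(t')|^2\,
\nu_h(dt)\,\nu_h(dt'),
\end{align*}
which tends to zero uniformly in $f$. Let $e_i$ and $e_i'$ be the
eigenvalues of $\Sigma$ and $\Lambda/2$ in decreasing order, and let
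$N_i$ be independent standard normal variables. Then $\sum e_iN_i^2$
and $\sum e_i'N_i^2$ are distributed as $\|\mathbb G\|^2$ and
$\sum p_i\Gamma_i$. Their difference has mean zero and variance
$2\sum(e_i-e_i')^2$. By the Hoffman--Wielandt inequality \citep{be},
this variance is at most $2\|\Sigma-\Lambda/2\|_{HS}^2$. Chebyshev's
inequality and \eqref{lind} now give \eqref{tail}.
\end{proof}

We also need the exponential case of Corollary 3 of \citet{rs}. It
states that if $(p_i)$ and $(p_i')$ are nonincreasing summable sequences
of nonnegative numbers with $\sum_{i\le m}p_i\le\sum_{i\le m}p_i'$ for
all $m$, then
\begin{equation}\label{schur}
\pr\Big(\sum_ip_i\Gamma_i\ge x\Big)\le
\pr\Big(\sum_ip_i'\Gamma_i\ge x\Big)
\qquad\text{for }x>\frac32\sum_ip_i' .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
By the Cauchy--Schwarz inequality, the modulus of \eqref{rep} is at
most $\sqrt{2R_n}$ on the whole line. Put $x=u^2/2>3/2$. Part (i)
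follows from \eqref{tail} and from \eqref{schur} with
$p'=(1,0,\ldots)$, on letting $\epsilon\downarrow0$.

In part (ii), (a) clearly implies (b). If (c) holds, choose $t_h$ with
$\int\min\{(t-t_h)^2,1\}\,\nu_h(dt)\le\Delta(h)$. Then Lemma
\ref{limit} applies with $\sigma=0$ and gives (a).

Suppose that (c) fails, so that $\Delta(h_n)\ge2d>0$ along a
subsequence. Along it, the set $\{|t-t'|\ge\sqrt d\}$ has
$\nu_h\otimes\nu_h$-measure at least $d$. Since $k$ is a density,
$\kappa=\sup_{|v|\ge\sqrt d}|\phi_k(v)|<1$, and \eqref{sq} gives
$\sum p_i^2\le1-d(1-\kappa^2)+o(1)$. For every sufficiently small
$\delta>0$ we therefore have $\max_ip_i\le1-\delta$ eventually. Apply
\eqref{tail}, and \eqref{schur} with $p'=(1-\delta,\delta,0,\ldots)$,
and let $\epsilon\downarrow0$. Along the subsequence,
\[
\limsup\pr(a_nM_n>u)\le
\frac{(1-\delta)e^{-x/(1-\delta)}-\delta e^{-x/\delta}}{1-2\delta}
=e^{-x}\big(1-(x-1)\delta\big)+O(\delta^2).
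\]
For small $\delta$ this is less than $e^{-x}$, so (b) fails.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

The mean of $P_T$ increases with $T$ and is at most one. We show that it
must increase by an amount of order $1/T_j$ whenever $\nu_h$ is spread
out for some $1/h\in I_j$. This will give part (i).

\begin{lemma}\label{sum}
Let $d_j=\sup_{T\in I_j}\Delta(1/T)$. For every kernel,
$\sum_jd_j/T_j<\infty$.
\end{lemma}

\begin{proof}
Let $m(T)$ be the mean of $P_T$. For $T<T'$, the likelihood ratio
$r=dP_{T'}/dP_T$ is proportional to $\exp(Q(sT')-Q(sT))$, and
\[
(\log r)'(s)=T'Q'(sT')-TQ'(sT)\ge T\int_T^{T'}sQ''(st)\,dt\ge0 .
\]
Thus $r$ is nondecreasing, and consequently so is $m$.

Now let $j$ be large, $T\in I_j$ and $T'=T_{j+2}$. Then
$\int_T^{T'}Q''\ge1$, and $sQ''(st)\ge cQ''(t)$ for $1/2\le s\le1$ and
$t\ge T$. Hence $(\log r)'\ge c_0T$ on $[1/2,1]$, where $c_0>0$ does not
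depend on $j$ or $T$. Put $\chi(v)=v_+(1-e^{-c_0v_+})$, and let $S,S'$
be independent with law $P_T$. Since $\ex r(S)=1$,
\begin{align*}
T\big(m(T')-m(T)\big)
&=T\,\ex\big[(S-S')_+\big(r(S)-r(S')\big)\big]\\
&\ge\ex\big[r(S)\,\chi\big(T(S-S')\big)1_{[S'\ge1/2]}\big]\\
&\ge\ex\big[\chi\big(T(S-S')\big)1_{[S'\ge1/2]}\big].
\end{align*}
The last step holds because, given $S'$, both $r(S)$ and
$\chi(T(S-S'))$ are nondecreasing functions of $S$, and so have
nonnegative covariance. As $\chi(v)\ge(1-e^{-c_0})\min\{v_+^2,1\}$, we
get by symmetry
\[
T\big(m(T')-m(T)\big)\ge(1-e^{-c_0})
\Big(\tfrac12\ex\min\{T^2(S-S')^2,1\}-P_T[0,\tfrac12]\Big).
\]
By Lemma \ref{tilt}, $\Delta(1/T)\le K\ex\min\{T^2(S-S')^2,1\}$ and
$P_T[0,\frac12]\le Ke^{-j}$. Since $T_{j+1}\sim T_j$, it follows that
\[
d_j/T_j\le K\big(m(T_{j+2})-m(T_j)+e^{-j}\big).
\]
The right-hand side is summable, because $m$ is monotone and bounded.
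\end{proof}

For the converse we prescribe the mode of $P_T$ as a function of $T$,
and recover the kernel from it. Thinness is what allows the mode to stay
below one.

\begin{lemma}\label{construct}
Let $\cE$ be thin and unbounded, and let $\sigma>0$. There are a kernel,
with $\phi_w$ as described in Theorem \ref{thm2}(ii), and numbers $t_h$
such that $\nu_h(t_h+\cdot)$ converges weakly to $N(0,\sigma^2)$ as
$h\to0$ with $1/h\in\cE$.
\end{lemma}

\begin{proof}
\emph{Step 1: a preliminary kernel.}
Let $J_0=\{j:I_j\cap\cE\ne\emptyset\}$. Choose integers
$\rho_j\to\infty$ with $\rho_j\le\sqrt j$ and
$\sum_{j\in J_0}\rho_j/T_j<\infty$. Let $J$ consist of all powers of two
and of all $i\ge1$ with $|i-j|\le\rho_j$ for some $j\in J_0$. Since
$T_i\sim T_j$ for $|i-j|\le\sqrt j$, and $T_i$ grows at least like a
power of $i$, we have $\sum_{i\in J}1/T_i<\infty$.

Put $F=\bigcup_{i\in J}I_i$ and $q(t)=tQ'(t)$. Then $q'>0$ on
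$(0,\infty)$, and
$q'(t)\sim\lambda Q'(t)\sim\lambda tQ''(t)/(\lambda-1)$. Hence
\begin{equation}\label{cell}
\int_{I_i}\frac{q'(t)}{t^2}\,dt\sim\frac{\lambda}{(\lambda-1)T_i}.
\end{equation}
The function
\[
\beta(T)=1-\sigma^2\int_T^\infty1_F(t)\frac{q'(t)}{t^2}\,dt
\]
is therefore finite, continuous and nondecreasing. It is less than one
and tends to one. Fix $T_*$ with $a=\beta(T_*)\ge1/2$. For $a\le s<1$
define
\[
\tau(s)=\min\{T\ge T_*:\beta(T)=s\},\qquad
G(s)=\int_a^s\frac{q(v\tau(v))}{v}\,dv ,
\]
and put $G=0$ on $[0,a]$. The function $\tau$ is increasing, and
$\tau(s)\to\infty$ as $s\uparrow1$. For the moment let
$\phi_w(s)=e^{-G(|s|)}1_{[|s|<1]}$, which satisfies Condition
\ref{condw}.

\emph{Step 2: the normal limit.}
Let $T\to\infty$ in $\cE$, and write $\ell=T/q'(T)=o(T)$. For bounded
$v$ we have $Q'(T+v\ell)-Q'(T)=O(1)$. Since $\rho_j\to\infty$, the
interval between $T$ and $T+v\ell$ is eventually contained in $F$. Thus
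\[
T\big(\beta(T+v\ell)-\beta(T)\big)\to\sigma^2v .
\]
Put $s(u)=\beta(T)+u/T$. By monotonicity it follows, locally uniformly
in $u$, that $s(u)\in(a,1)$ eventually and that
\begin{equation}\label{tau}
\tau(s(u))=T+\ell\big(u/\sigma^2+o(1)\big).
\end{equation}

By Lemma \ref{tilt} we may condition on $S>a$. The density of
$T(S-\beta(T))$ is then proportional to
$\exp\{Q(s(u)T)-G(s(u))\}$ on $\{u:a<s(u)<1\}$. Let $p_T$ be this
function divided by its value at zero. For almost every $u$ in that set,
with $s=s(u)$,
\[
(\log p_T)'(u)=\frac{q(sT)-q(s\tau(s))}{sT}
=-\frac1T\int_T^{\tau(s)}q'(st)\,dt .
\]
By \eqref{tau} this tends to $-u/\sigma^2$ locally uniformly, so
$p_T(u)\to\exp(-u^2/(2\sigma^2))$.

It remains to dominate $p_T$. For all $u\ge1$ in its domain we have
$\tau(s(u))\ge\tau(s(1))\ge T+\ell/(2\sigma^2)$ when $T$ is large. Also
$q'(st)\ge cq'(T)$ for $1/2\le s\le1$ and $T/2\le t\le2T$. As $q'$ is
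positive, this gives $(\log p_T)'(u)\le-c$ for $u\ge1$. In the same way
$(\log p_T)'(u)\ge c$ for $u\le-1$. So $p_T(u)\le Ke^{-c|u|}$, and
dominated convergence yields $T(S-\beta(T))\convd N(0,\sigma^2)$. By
Lemma \ref{tilt}, the required convergence holds with $t_h=T\beta(T)$.

\emph{Step 3: smoothing.}
Let $s$ be close to one, let $T=\tau(s)\in I_j$, and let $i$ be a power
of two with $j/4<i\le j/2$. Then $I_i\subset F$ and
$cT\le T_i<T_{i+1}\le T$. By \eqref{cell}, the interval
$(\beta(T_i),\beta(T_{i+1})]\subset(a,s]$ has length at least $c/T$. On
it the integrand that defines $G$ is at least $q(T_i/2)\ge cq(T)$.
Consequently $G(s)\ge cQ'(T)$, and in particular $G(s)\to\infty$ as
$s\uparrow1$. On the other hand $G'(s)\le2TQ'(T)$, and $Q'$ grows at
least like a power. Thus $G'\le G^K$ almost everywhere near one.

Define $s_i\in[a,1)$ by $G(s_i)=\sqrt i$ for $i\ge0$. The last bound
shows that $s_{i+1}-s_i\ge i^{-K}$ for large $i$. Take a smooth
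nondecreasing function $\psi$ that equals zero on $(-\infty,0]$ and one
on $[1,\infty)$, and set
\[
\tilde G(s)=\sum_{i\ge0}\big(\sqrt{i+1}-\sqrt i\,\big)\,
\psi\Big(\frac{s-s_i}{s_{i+1}-s_i}\Big),\qquad0\le s<1 .
\]
On $[s_i,s_{i+1}]$ both $G$ and $\tilde G$ lie between $\sqrt i$ and
$\sqrt{i+1}$, and each derivative of $\tilde G$ is bounded by a power of
$i$ for large $i$. So $\tilde G-G$, and all derivatives of
$e^{-\tilde G}$, tend to zero as $s\uparrow1$. The function
$e^{-\tilde G(|s|)}1_{[|s|<1]}$ has all the properties required of
$\phi_w$. By the last assertion of Lemma \ref{tilt}, the conclusion of
Step 2 holds for it as well.
\end{proof}

\begin{lemma}\label{type}
For $\sigma>0$, the law of $L_\sigma$ depends on $f$ and is not of
Rayleigh type.
\end{lemma}

\begin{proof}
Let $x_0$ maximise $\gamma_\sigma(x,x)$ over $[0,1]$, and put
$b_0=\gamma_\sigma(x_0,x_0)^{1/2}>0$. The variable $L_\sigma$ is the
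norm of a centred Gaussian element of a separable Banach space, with
weak variance $b_0^2$. Hence $\pr(L_\sigma<\epsilon)>0$ for every
$\epsilon>0$, and
\[
\lim_{u\to\infty}u^{-2}\log\pr(L_\sigma>u)=-1/(2b_0^2);
\]
see Chapter 3 of \citet{lt}. By \eqref{cov}, $b_0$ tends to zero when
$f$ is translated to infinity. This proves the first assertion.

Suppose that $L_\sigma$ is distributed as $a+bV$. The two facts above
force $a=0$ and $b=b_0$. But $|W(x_0)|\le L_\sigma$ is also distributed
as $b_0V$, so $L_\sigma=|W(x_0)|$ almost surely. For $x\ne x_0$, however,
the functions $e^{-\sigma^2(z-x)^2/2}$ and $e^{-\sigma^2(z-x_0)^2/2}$ of
$z$ are linearly independent in $L^2(g)$. The pair $(W(x),W(x_0))$
therefore has a positive density on $\mathbb C^2$, and
$\pr(|W(x)|>|W(x_0)|)>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{sum} there are positive numbers $\epsilon_j\to0$ with
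$\sum_jd_j/(\epsilon_jT_j)<\infty$. The union $\cE$ of those $I_j$ for
which $d_j>\epsilon_j$ is thin, and $\Delta(h)\to0$ as $1/h\to\infty$
outside $\cE$. Part (i) now follows from Theorem \ref{thm1}. For part
(ii) we may enlarge $\cE$ so that it is unbounded, and apply Lemmas
\ref{construct}, \ref{limit} and \ref{type}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have
\[
\frac1{T_j}\sim\int_{I_j}\frac{Q''(t)}{t}\,dt
\sim-\lambda(\lambda-1)\int_{I_j}\frac{\log|\phi_k(t)|}{t^3}\,dt ,
\]
so \eqref{test} is equivalent to $\sum_j1/T_j=\infty$. If it fails, then
$(0,\infty)$ is thin, and Theorem \ref{thm2}(ii) provides a kernel with
a nondegenerate limit that is not of Rayleigh type.

Suppose that \eqref{test} holds. By the assumption on $h_n$, the indices
$j$ for which $I_j$ contains some $1/h_n$ have bounded gaps. The set
$\{1/h_n:n\ge1\}$ is thus not thin. For any kernel, Theorem
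\ref{thm2}(i) then gives $a_nM_n\convd V$ along a subsequence, and the
convergence of types theorem completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

Choose $\delta\in(0,1)$ such that $y^{\gamma+1}(1-y)^{\lambda-1}$ is
increasing on $(0,\delta]$. For large $T$, the density of $1-S$ on this
interval is proportional to $e^{D(y)}$ times a factor that does not
depend on $T$ and tends to one as $y\downarrow0$, where
\[
D(y)=T^\lambda(1-y)^\lambda/\mu-by^{-\gamma}.
\]
As in Lemma \ref{tilt}, the law of $1-S$ is within $o(1)$, in total
variation, of the law with density proportional to $e^{D}$ on
$(0,\delta]$. The function
\begin{equation}\label{mono}
\frac{D'(y)}{(1-y)^{\lambda-1}}
=\frac{b\gamma}{y^{\gamma+1}(1-y)^{\lambda-1}}
-\frac{\lambda T^\lambda}{\mu}
\end{equation}
is decreasing on $(0,\delta]$, and for large $T$ it has a single zero
\[
y_T\sim\Big(\frac{b\gamma\mu}{\lambda T^\lambda}\Big)^{1/(\gamma+1)} .
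\]

Put $v_T^2=y_T^{\gamma+2}/(b\gamma(\gamma+1))$. Then $v_T=o(y_T)$ and
$T^\lambda v_T^2\to0$, so $v_T^2D''(y_T+uv_T)\to-1$ locally uniformly in
$u$. It follows that $v_TD'(y_T\pm v_T)\to\mp1$ and
$D(y_T+uv_T)-D(y_T)\to-u^2/2$. By the monotonicity of \eqref{mono}, we
have $v_TD'\le-c$ on $[y_T+v_T,\delta]$ and $v_TD'\ge c$ on
$(0,y_T-v_T]$. Dominated convergence now gives
\[
(1-S-y_T)/v_T\convd N(0,1).
\]

By Lemma \ref{tilt}, $\nu_h$ is therefore asymptotically normal with
centre $t_h=T(1-y_T)$ and variance
\[
T^2v_T^2\sim
\frac{(b\gamma\mu/\lambda)^{2/\lambda_\gamma}}{b\gamma(\gamma+1)}\,
T^{2-2\lambda/\lambda_\gamma}.
\]
This tends to $0$, $\sigma^2$ or $\infty$ according as $\lambda$ is
greater than, equal to or less than $\lambda_\gamma$. In the first two
cases Lemma \ref{limit} gives the stated limits. In the third,
$|t-t'|\to\infty$ in $\nu_h\otimes\nu_h$-probability. Hence
$\Delta(h)\to1$, and Theorem \ref{thm1}(ii) applies.\qed

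\end{document}
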